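# The number of hyperplanes needed to learn a polyhedron from set containments

Claude

*Autonomous unpublished manuscript*

**Abstract** Open convex subsets of $\mathbb R^n$, that is, sets defined by strict upper semicontinuous quasiconvex constraints, are sampled independently. Each is labelled as lying inside or outside an unknown polyhedron with at most $k$ facets. We ask how many hyperplanes a learned classifier must use if its probability of violating a new containment is to tend to zero for every such distribution. For $n\ge4$ and $k\ge2$ the answer has exact order $nk$: it lies between $\lfloor k/2\rfloor\lfloor (n+2)/6\rfloor$ and $(n+1)k$. The lower bound holds for all Boolean combinations of halfspaces and for ReLU networks with one hidden layer, however large the sample is. The upper bound is attained by convex polyhedra, and with $2nk$ facets a polynomial number of observations suffices.

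**Keywords** Set containment · Quasiconvex constraints · Reverse convex set · Knowledge-based classification · Polyhedral separation

## 1 Introduction

In knowledge-based classification [8], a piece of knowledge states that a whole region $A$ belongs to one class. A classifier $B$ agrees with it if $A\subset B$ or $A\subset\mathbb R^n\setminus B$, according to the label. Dual characterizations of such containments were obtained by Mangasarian [13] for linear and differentiable convex systems, by Jeyakumar [12] for infinite convex systems, and by Goberna, Jeyakumar and Dinh [9] for strict convex inequalities. With nonpolyhedral knowledge in view, Suzuki and Kuroiwa [18] allowed $A$ to be defined by strict quasiconvex inequalities. They used quasiconjugates to characterize its containment in an intersection of halfspaces and in a reverse convex set; see also [17]. These results decide whether a given classifier agrees with given knowledge. They leave open whether a classifier fitted to past knowledge will agree with future knowledge.

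For labelled points this is well understood: a polyhedron with $k$ facets is learned by returning any polyhedron with $k$ facets that fits the sample [2]. For a single halfspace, the dual characterizations turn each piece of knowledge into a convex constraint, which leads to sampled convex programming [5]. Bousquet et al. [3] relate learning within a class to Helly numbers. The work closest to ours is by Montasser, Hanneke and Srebro [14], who replace points by arbitrary sets. They show that every class of finite VC dimension can then be learned by a majority vote of its members, and they construct a special class which cannot be learned by its own members. For polyhedra with $k$ facets their vote uses $O(nk\log 2k)$ hyperplanes and need not be convex. Their results do not say whether convex knowledge about a polyhedron ever requires more than $k$ hyperplanes.

We show that it does, and we determine the order of the number required. Let $n\ge4$, $k\ge2$ and $N=\lfloor k/2\rfloor\lfloor(n+2)/6\rfloor$. Consider any rule returning Boolean combinations of $K$ halfspaces, or networks with one hidden layer of $K$ ReLU units. There is a single distribution of bounded open convex sets, labelled without error by a polyhedron with at most $k$ facets, on which the rule almost surely has error at least $\frac12(1-K/N)$ at every sample size (Theorem 4). On this distribution a constant classifier has error $\frac12$. Conversely, for every distribution of labelled open convex sets, a learned polyhedron with $(n+1)k$ facets comes arbitrarily close to the least error attainable with $k$ facets (Theorem 3). With $2nk$ facets the required sample size is polynomial. We make no claim about running time.

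## 2 Notation and preliminaries

If $f$ is an upper semicontinuous quasiconvex function on $\mathbb R^n$, then
$$L(f,<,\beta)=\{x\mid f(x)<\beta\}$$
is open and convex, and every open convex set has this form. An *item* is a pair $z=(A,y)$, where $A$ is a nonempty open convex set and $y\in\{+,-\}$. The set of items carries the $\sigma$-algebra generated by $y$ and the events $\{x\in A\}$, $x\in\mathbb Q^n$.

**Definition 1** A set $B\subset\mathbb R^n$ *respects* $(A,+)$ if $A\subset B$, and respects $(A,-)$ if $A\cap B=\emptyset$. For a distribution $D$ on items, $\operatorname{err}_D(B)$ is the probability of an item which $B$ does not respect.

Let $\mathcal L$ be the space of affine functions on $\mathbb R^n$, identified with the Euclidean space $\mathbb R^{n+1}$. A *$k$-polyhedron* is a set
$$P(\ell_1,\dots,\ell_k)=\{x\mid \ell_j(x)\le0,\ j=1,\dots,k\},\qquad \ell_j\in\mathcal L.$$
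We call $D$ *$k$-realizable* if some $k$-polyhedron has error $0$.

**Definition 2** A *classifier of size $K$* is a set of one of the following types, given together with its parameters $\ell_j\in\mathcal L$ and $\Sigma$ or $c_j$:

- (a) $\{x\mid(\operatorname{sgn}\ell_1(x),\dots,\operatorname{sgn}\ell_K(x))\in\Sigma\}$, where $\Sigma\subset\{-1,0,1\}^K$;
- (b) $\{x\mid \ell_0(x)+\sum_{j=1}^Kc_j\max\{\ell_j(x),0\}\le0\}$, where $c_j\in\mathbb R$.

A $K$-polyhedron is of both types. Type (a) includes decision trees with $K$ linear tests, and layered threshold networks of any depth with $K$ units in the first layer. An open convex set is the union of the rational simplices with vertices in it, and the condition that a classifier contains or avoids a fixed simplex is semialgebraic in its parameters. Hence the relation "respects" is jointly measurable.

**Definition 3** A *rule of size $K$* assigns, for each $m$, a classifier $B_m$ of size $K$ to items $z_1,\dots,z_m$ and an independent random seed, in a measurable way. It is *consistent* for $k$-polyhedra if $\operatorname{err}_D(B_m)\to0$ in probability whenever the items are drawn independently from a $k$-realizable $D$. Let $\kappa(n,k)$ be the least size of a consistent rule.

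For an item $z=(A,y)$ put
$$C(z)=\begin{cases}\{\ell\in\mathcal L\mid \ell\le0\text{ on }A\}&\text{if }y=+,\\ \mathcal L&\text{if }y=-.\end{cases}$$
This is a closed convex set. For a positive item with $A=L(f,<,\beta)$, and for $v\ne0$ and $\alpha>0$, Theorem 4 of [18] says that $\langle v,\cdot\rangle-\alpha\in C(z)$ if and only if the $H$-quasiconjugate satisfies $f^H(v/\alpha)\le-\beta$.

We need two standard selection facts.

**Proposition 1** *There is a measurable map $\Phi$ from finite sequences of items to $\mathcal L^k$ such that $P(\Phi(z_1,\dots,z_m))$ respects all the $z_i$ whenever some $k$-polyhedron does.*

*Proof* If no item is positive, take every component of $\Phi$ to be the constant $1$. Otherwise let $Q$ be the compact set of $k$-tuples of unit vectors of $\mathcal L$ such that $\max_j\ell_j\le0$ at the rational points of the positive sets and $\max_j\ell_j\ge0$ at the rational points of the negative sets.

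If a $k$-polyhedron respects all items, then $Q\ne\emptyset$: replace zero functions by $-1$ and normalize. Conversely, the polyhedron $P$ of a member of $Q$ contains the positive sets. So $P$ is the closure of its interior, on which all $\ell_j<0$. An open set meeting $P$ contains a rational interior point of $P$, so no negative set meets $P$.

By compactness, the event that $Q$ meets a given closed set is a countable intersection of events depending on finitely many relations $x\in A$ and on the labels. The Kuratowski–Ryll-Nardzewski theorem therefore gives a measurable selection from $Q$ where $Q\neq\emptyset$. Elsewhere we use the constant $1$ again. □

For a nonempty compact convex set $C\subset\mathcal L$, let $s(C)$ be its point of least norm. Put $s(\emptyset)=0$.

**Proposition 2** *Let $\Lambda\subset\mathcal L$ be compact and convex, and let $C_1,\dots,C_m\subset\mathcal L$ be closed convex sets with $\Lambda\cap\bigcap_iC_i\ne\emptyset$. Then there is a set $I$ of at most $n+1$ indices such that*
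$$s\Big(\Lambda\cap\bigcap_{i\in I}C_i\Big)=s\Big(\Lambda\cap\bigcap_{i=1}^mC_i\Big).$$
*The equality persists when $I$ is enlarged.*

*Proof* Let $\ell^*$ be the right-hand side. The convex sets $\Lambda\cap C_i$ and $\{\ell\in\Lambda\mid\|\ell\|<\|\ell^*\|\}$ have no common point. By Helly's theorem, some $n+2$ or fewer of them have no common point, and the last set must be among these. The others give $I$, because points of least norm are unique. □

## 3 Exclusion of a set from a polyhedron

In this section we show that if all small subsets of $X$ can be cut off by $k$ halfspaces from a given finite family, then $X$ can be cut off by $(n+1)k$ of them. The proof combines $\varepsilon$-nets with linear programming duality, as in [1, 15], and then uses the double sampling argument of [11].

We use the $\varepsilon$-net theorem together with the bound $O(nk\log 2k)$ on the VC dimension of $k$-polyhedra [2, 11]. They give an absolute constant $C_0$ with the following property. For every integer $M\ge1$ and every probability measure $\rho$ on a finite set $X\subset\mathbb R^n$, some set of at most
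$$q=\lceil C_0\,nkM\ln(2k)\ln(2M)\rceil\tag{1}$$
points of $X$ meets every $k$-polyhedron $P$ with $\rho(P)>1/(2M)$.

From now on $(c,M)$ is one of the two pairs
$$\big(n+1,\ 6(n+1)(3k)^n\big),\qquad \big(2n,\ 22nk\big),$$
and $q$ is given by (1). In both cases
$$\Big(\frac{eMk}{n}\Big)^n\Big(\frac cM\Big)^c<\frac12,\tag{2}$$
since the left-hand side is at most $e/6$ in the first case and equals $(4e/22)^n$ in the second.

**Theorem 1** *Let $\mathcal G\subset\mathcal L$ be finite and let $X\subset\mathbb R^n$. Assume that every subset of $X$ with at most $q$ points is disjoint from some $k$-polyhedron defined by members of $\mathcal G$. Then $X$ is disjoint from some $ck$-polyhedron defined by members of $\mathcal G$.*

*Proof* We may assume that $X$ is nonempty. By keeping one point for each sign pattern of $\mathcal G$, we may also assume that it is finite. Let $\mathcal P$ be the finite family of $k$-polyhedra defined by members of $\mathcal G$.

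For every probability measure $\rho$ on $X$, some $P\in\mathcal P$ avoids the net above, and so $\rho(P)\le1/(2M)$. By the minimax theorem there is a probability measure $\mu$ on $\mathcal P$ such that
$$\mu\{P\mid x\in P\}\le\frac1{2M}\qquad\text{for all }x\in X.$$

Draw $P_1,\dots,P_M$ independently from $\mu$, and let $\mathcal T$ be the family of the sets $\{i\mid x\in P_i\}$, $x\in X$. Subtracting a small positive constant from the $Mk$ defining functions does not change $\mathcal T$ and moves all their zero sets off $X$. Counting the open cells of a hyperplane arrangement gives
$$|\mathcal T|\le\sum_{i=0}^n\binom{Mk}{i}\le\Big(\frac{eMk}n\Big)^n.$$
All $c$-element subsets of $\{1,\dots,M\}$ are equally likely to belong to $\mathcal T$, and there are at least $(M/c)^c$ of them. Thus (2) yields
$$\Pr\big(\{1,\dots,c\}\in\mathcal T\big)<\tfrac12.$$

Suppose that the conclusion is false. Then $P_1\cap\dots\cap P_c$ always contains a point $x\in X$, which we choose as a function of $P_1,\dots,P_c$. With probability at least $1-(M-c)/(2M)\ge\frac12$, this point lies in none of $P_{c+1},\dots,P_M$. In that case $\{1,\dots,c\}\in\mathcal T$, a contradiction. □

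## 4 Separation of two cones of polynomials

Let $d\ge0$, and let $\Pi_d$ be the space of real polynomials in one variable of degree at most $d$. Put $E=\Pi_{2d}\times\Pi_d$, so that $\dim E=3d+2$. For a nonempty compact set $S\subset[0,1]$ and for $g\in\Pi_d$, define the nonempty open convex cones
$$G_S=\{(p,r)\in E\mid p>0\text{ and }r>0\text{ on }S\},$$
$$H_g=\{(p,r)\in E\mid p+gr<0\text{ on }[0,1]\}.$$

If $t\in S$ and $g(t)\ge0$, then the $2$-polyhedron $\{(p,r)\mid p(t)\ge0,\ r(t)\ge0\}$ contains $G_S$ and is disjoint from $H_g$. So two linear functions suffice for someone who knows a point of $S$ exactly. The next theorem shows that, without such knowledge, even $d+1$ linear functions do not suffice.

**Theorem 2** *Let $T:E\to\mathbb R^{d+1}$ be linear. For Lebesgue almost every $g\in\Pi_d$ there is a nonzero $h\in\Pi_d$ such that, for every nonempty compact $S\subset[0,1]$,*
$$T(G_S)\cap T(H_g)=\emptyset\quad\Longrightarrow\quad h\text{ has a zero in }S.$$

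*Proof* Let $W$ be the space of linear functionals on $E$ that vanish on $\ker T$. Then $\dim W\le d+1$. Let $W_+$ be the open subset of those $\lambda\in W$ for which the quadratic form $r\mapsto\lambda(r^2,0)$ on $\Pi_d$ is positive definite. For each $\lambda\in W_+$, the linear system
$$\lambda(gr,0)=\lambda(0,r)\qquad\text{for all }r\in\Pi_d\tag{3}$$
has a unique solution $g=\gamma(\lambda)\in\Pi_d$. The map $\gamma$ is smooth and constant on rays. Hence $\gamma(W_+)$ is a smooth image of an open subset of a sphere of dimension at most $d$. Since $\dim\Pi_d=d+1$, it is a null set.

Fix $g\notin\gamma(W_+)$ and consider the convex cone
$$V=\{\lambda\in W\mid\lambda\le0\text{ on }H_g\}.$$
The set $H_g$ is invariant under translation by $(gr,-r)$ for each $r\in\Pi_d$, so every $\lambda\in V$ satisfies (3). Therefore $V\cap W_+=\emptyset$. Moreover $(-r^2,0)\in\operatorname{cl}H_g$, so $\lambda(r^2,0)\ge0$ for all $\lambda\in V$ and $r\in\Pi_d$.

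Choose finitely many members of $V$ that span its linear hull. Their sum belongs to $V$, and so it vanishes at $(h^2,0)$ for some nonzero $h\in\Pi_d$. Each summand is nonnegative at this point, and hence vanishes there. It follows that
$$\lambda(h^2,0)=0\qquad\text{for all }\lambda\in V.\tag{4}$$

Now assume $T(G_S)\cap T(H_g)=\emptyset$. Then the open convex cone $G_S+\ker T$ is contained in the reverse convex set $E\setminus H_g$. As in [18, Theorem 9], the separation theorem applies. It gives a nonzero linear functional $\lambda$ which is nonnegative on $G_S+\ker T$ and nonpositive on $H_g$. In particular $\lambda\in V$.

Suppose that $h$ has no zero in $S$. For every $p\in\Pi_{2d}$ and all sufficiently small $|\sigma|$ we then have $(h^2+\sigma p,0)\in\operatorname{cl}G_S$. By (4), $\sigma\lambda(p,0)\ge0$ for both signs of $\sigma$, and so $\lambda(p,0)=0$. Now (3) gives $\lambda=0$, a contradiction. □

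## 5 Learning containments by a polyhedron with $(n+1)k$ facets

We use sample compression [7]: the classifier will be described by a bounded number of the observed items. As in [14], the raw material consists of polyhedra fitted to small subsamples. To obtain a convex classifier, we take suitable convex combinations of their defining functions and apply Theorem 1.

Let $c$ and $q$ be as in Section 3 and let $\varepsilon\in(0,1)$. Put $K=ck$ and $\theta=\varepsilon/(2K)$. Let $R$ be the least integer with $R\ge n+1$ and
$$2^qR^{n+1}(1-\theta)^{R-n-1}<1,\tag{5}$$
and put
$$b=K\big((n+2)(q+R)+n+1\big).$$

**Definition 4** Given items $z_1,\dots,z_m$, let $\mathcal F_0$ be the set of components of all tuples $\Phi(z_{i_1},\dots,z_{i_{q+R}})$. Let $\mathcal F_1$ be the set of all functions
$$s\big(\operatorname{co}\{\ell_1,\dots,\ell_{n+2}\}\cap C(z_{j_1})\cap\dots\cap C(z_{j_{n+1}})\big),\qquad \ell_1,\dots,\ell_{n+2}\in\mathcal F_0.$$
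Repetitions are allowed throughout.

**Proposition 3** *If one $k$-polyhedron respects all of $z_1,\dots,z_m$, where $m\geq1$, then some $K$-polyhedron defined by members of $\mathcal F_1$ respects all but at most $\varepsilon m/2$ of them.*

*Proof* Call $\ell\in\mathcal L$ *good* if $\ell\notin C(z_i)$ for at most $\theta m$ indices $i$. Let $\mathcal G$ be the set of good members of $\mathcal F_1$, and let $X$ be the union of the negative sets. It suffices to verify the assumption of Theorem 1. Indeed, the resulting $K$-polyhedron respects every negative item and fails on at most $K\theta m=\varepsilon m/2$ positive items.

Let $Z\subset X$ with $|Z|\le q$. For $Y\subset Z$ put
$$\Lambda_Y=\operatorname{co}\{\ell\in\mathcal F_0\mid\ell>0\text{ on }Y\},$$
and call $Y$ *bad* if $\Lambda_Y$ contains no good function. Draw $j_1,\dots,j_R$ independently and uniformly from $\{1,\dots,m\}$, and consider the event
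$$\Lambda_Y\cap C(z_{j_1})\cap\dots\cap C(z_{j_R})\ne\emptyset.\tag{6}$$
By Proposition 2, on this event the point of least norm determined by $\Lambda_Y$ and some $n+1$ of the positions belongs to the sets at all other positions. Fix these $n+1$ positions and condition on their indices. If $Y$ is bad, the point is not good, so it belongs to each remaining set with probability at most $1-\theta$, independently. Hence (6) has probability at most $R^{n+1}(1-\theta)^{R-n-1}$ for each bad $Y$. By (5), we can fix $j_1,\dots,j_R$ so that (6) fails for every bad $Y$.

Choose $i_1,\dots,i_q$ so that the negative sets among $z_{i_1},\dots,z_{i_q}$ cover $Z$, and let
$$(\ell_1,\dots,\ell_k)=\Phi(z_{i_1},\dots,z_{i_q},z_{j_1},\dots,z_{j_R}).$$
By Proposition 1, the sets $Y_u=\{x\in Z\mid\ell_u(x)>0\}$, $u=1,\dots,k$, cover $Z$, and $\ell_u$ belongs to the intersection in (6) for $Y=Y_u$. Thus $Y_u$ is not bad, and $\Lambda_{Y_u}$ contains a good function $\ell'_u$.

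By Carathéodory's theorem, $\ell'_u$ lies in the convex hull $\Delta_u$ of $n+2$ members of $\mathcal F_0$ that are positive on $Y_u$. Put
$$\ell''_u=s\Big(\Delta_u\cap\bigcap_{i:\ \ell'_u\in C(z_i)}C(z_i)\Big).$$
This function is good and positive on $Y_u$. The index set in the intersection is nonempty because $\theta<1$, so Proposition 2 gives $\ell''_u\in\mathcal F_1$. Therefore $P(\ell''_1,\dots,\ell''_k)$ is defined by members of $\mathcal G$ and is disjoint from $Z$. □

We now obtain the upper bound. It does not require $D$ to be realizable.

**Theorem 3** *Let $n,k\ge1$, let $K=(n+1)k$ or $K=2nk$, and let $\varepsilon\in(0,1)$. There is a rule returning $K$-polyhedra with the following property. For every distribution $D$ on items, every $\delta\in(0,1)$ and every $m$ with*
$$\varepsilon^2m\ge32\big(b\ln(2mk)+\ln(1/\delta)\big),\tag{7}$$
*its output $B_m$ on $m$ independent items satisfies, with probability at least $1-\delta$,*
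$$\operatorname{err}_D(B_m)\le\inf\{\operatorname{err}_D(P)\mid P\text{ is a }k\text{-polyhedron}\}+\varepsilon.$$
*For $K=2nk$, condition (7) holds whenever*
$$m\ge C_1\Big(\frac{n^5k^4}{\varepsilon^3}\ln^3\frac{2nk}{\varepsilon}+\frac1{\varepsilon^2}\ln\frac1\delta\Big),$$
*where $C_1$ is an absolute constant.*

*Proof* By Definition 4, a $K$-tuple from $\mathcal F_1$ has a *description* consisting of $b$ sample indices and $K(n+2)\le b$ numbers from $\{1,\dots,k\}$. There are at most $(mk)^b$ descriptions. Let $\nu(B)$ be the number of sample items not respected by $B$. The rule returns the polyhedron of the first description that minimizes $\nu$. It is measurable, because each point of least norm in Definition 4 is the limit of those obtained by imposing the constraints at finitely many rational points.

Fix a $k$-polyhedron $P^*$ whose error is within $\varepsilon/8$ of the infimum. Applying Proposition 3 to the items respected by $P^*$ gives
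$$\nu(B_m)\le\nu(P^*)+\varepsilon m/2.$$
This inequality is trivial if there are no such items. By Hoeffding's inequality,
$$\nu(P^*)\le m\operatorname{err}_D(P^*)+\varepsilon m/8$$
except with probability $e^{-\varepsilon^2m/32}$.

Fix a description, and let $B$ be its polyhedron. At least $m-b$ items are not named in the description, and these are independent of $B$. So Hoeffding's inequality also gives
$$m\operatorname{err}_D(B)\le\nu(B)+b+\varepsilon m/8$$
except with probability $e^{-\varepsilon^2m/32}$. By (7), all these exceptional events together have probability at most $(2mk)^be^{-\varepsilon^2m/32}\le\delta$, and also $b\le\varepsilon m/8$. Combining the three inequalities proves the first assertion.

For $(c,M)=(2n,22nk)$ we have $q=O(n^2k^2\ln^2(2nk))$ and $R=O\big(\theta^{-1}(q+n\ln(2n/\theta))\big)$. Hence $b=O(n^5k^4\varepsilon^{-1}\ln^2(2nk/\varepsilon))$, which gives the second assertion. □

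## 6 Learning containments by a classifier with fewer hyperplanes

Let $n\ge4$ and $k\ge2$. Put
$$d=\lfloor(n-4)/6\rfloor,\qquad w=\lfloor k/2\rfloor,\qquad N=w(d+1)=\lfloor k/2\rfloor\lfloor(n+2)/6\rfloor.$$
We place $w$ copies of the cones of Section 4 in $\mathbb R^n$ in such a way that no hyperplane can serve two of them.

Write $\mathbb R^n=E\times E\times\mathbb R^{n-6d-4}$, and let $\mathbf 1=(1,1)\in E$ be the pair of constant polynomials. For $i=1,\dots,w$ define
$$\pi_i(x',x'',x''')=x'+ix''+i^2\mathbf 1,\qquad F_i=\pi_i^{-1}(0),\qquad a_i=(i^2\mathbf 1,-2i\mathbf 1,0).$$
Then
$$\pi_j(a_i)=(i-j)^2\mathbf 1.\tag{8}$$
The direction space of $F_i$ consists of the vectors $(-ix'',x'',x''')$. Any two of these spaces together span $\mathbb R^n$. Hence a nonconstant affine function vanishes identically on at most one $F_i$.

Fix an open ball $O$ containing $a_1,\dots,a_w$. Let $\Gamma\subset\Pi_d$ be the cube of polynomials whose $d+1$ coefficients all lie in $(1,2)$. For a nonempty compact $S\subset[0,1]$ and for $g\in\Gamma$ put
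$$A^+(S)=O\cap\bigcap_{i=1}^w\pi_i^{-1}(G_S),\qquad A^-(i,g)=O\cap\pi_i^{-1}(H_g).$$
These sets are bounded, open and convex. They are nonempty, since for small $\sigma>0$ they contain $a_i+(\sigma\mathbf 1,0,0)$ and $a_i-(\sigma\mathbf 1,0,0)$, respectively. For $t\in[0,1]$ the set
$$P_t=\bigcap_{i=1}^w\pi_i^{-1}\{(p,r)\mid p(t)\ge0,\ r(t)\ge0\}$$
is a $k$-polyhedron. It is disjoint from every $A^-(i,g)$, and it contains $A^+(S)$ whenever $t\in S$.

Let $B$ be a classifier of size $K$. Call $i$ *deficient* for $B$ if at most $d$ of the functions $\ell_1,\dots,\ell_K$ are nonconstant and vanish identically on $F_i$. At most $K/(d+1)$ indices are not deficient. So at least $w(1-K/N)$ indices are deficient.

**Proposition 4** *Let $i$ be deficient for $B$. For almost every $g\in\Gamma$ there is a nonzero $h\in\Pi_d$ such that, for every nonempty compact $S\subset[0,1]$,*
$$A^+(S)\subset B\ \text{ and }\ A^-(i,g)\cap B=\emptyset\quad\Longrightarrow\quad h\text{ has a zero in }S.$$

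*Proof* By (8), every $a\in F_i$ sufficiently close to $a_i$ lies in $O$ and satisfies $\pi_j(a)\in G_{[0,1]}$ for $j\ne i$. Choose such an $a$ outside the zero sets of those $\ell_1,\dots,\ell_K$ which do not vanish identically on $F_i$. Put $\iota(\xi)=a+(\xi,0,0)$ for $\xi\in E$, so that $\pi_i(\iota(\xi))=\xi$.

There is a ball $U$ about $0$ in $E$ such that, for $\xi\in U$:

- $\iota(\xi)\in O$, and $\pi_j(\iota(\xi))\in G_{[0,1]}$ for $j\ne i$;
- all but at most $d$ of $\ell_1\circ\iota,\dots,\ell_K\circ\iota$ have constant sign, and the exceptional ones are linear.

If $B$ is of type (a), the exceptional functions determine whether $\iota(\xi)\in B$. If $B$ is of type (b), the remaining terms add up to one affine function on $U$, so one more linear function suffices. In either case there is a linear map $T:E\to\mathbb R^{d+1}$ such that, for $\xi\in U$, the value $T\xi$ determines whether $\iota(\xi)\in B$. Neither $U$ nor $T$ depends on $S$ or $g$.

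Since $G_{[0,1]}\subset G_S$, we have $\iota(G_S\cap U)\subset A^+(S)$. Also $\iota(H_g\cap U)\subset A^-(i,g)$. The two assumed relations therefore give $T(G_S\cap U)\cap T(H_g\cap U)=\emptyset$. As $G_S$ and $H_g$ are cones, it follows that $T(G_S)\cap T(H_g)=\emptyset$. Theorem 2 completes the proof. □

It remains to hide the parameter $t$. We do this by revealing random subsets of its digits. Devices of this kind appear in the counterexamples of [6, 14, 16].

**Theorem 4** *Let $n\ge4$, $k\ge2$ and $N=\lfloor k/2\rfloor\lfloor(n+2)/6\rfloor$. For every rule of size $K$ there is a $k$-realizable distribution $D$ on items with bounded sets, giving each label probability $\frac12$, such that almost surely*
$$\operatorname{err}_D(B_m)\ge\frac12\Big(1-\frac KN\Big)\qquad\text{for all }m.$$

*Proof* For $\omega\in\{0,1\}^{\mathbb N}$ let $\tau(\omega)=\sum_{j\ge1}2\omega_j3^{-j}$. The map $\tau$ is continuous and injective. For $J\subset\mathbb N$ put
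$$S(\omega,J)=\{\tau(\omega')\mid\omega'_j=\omega_j\text{ for all }j\in J\}.$$
This compact set contains $\tau(\omega)$, and it depends continuously on $(\omega,J)$ in the Hausdorff metric.

Define $D_\omega$ as follows. Draw independently a fair label, a set $J$ containing each integer independently with probability $\frac12$, a uniform index $i\in\{1,\dots,w\}$, and a uniform $g\in\Gamma$. According to the label, return
$$\big(A^+(S(\omega,J)),+\big)\qquad\text{or}\qquad\big(A^-(i,g),-\big).$$
The polyhedron $P_{\tau(\omega)}$ respects all these items, so $D_\omega$ is $k$-realizable.

Now let $\omega$ consist of independent fair bits, and draw the sample from $D_\omega$. Fix $m$, let $J_1,\dots,J_m$ be the sets drawn for the first $m$ items, and put
$$I=\mathbb N\setminus(J_1\cup\dots\cup J_m).$$
Almost surely $I$ is infinite. Condition on the seed, on all the draws made for these items, and on the bits $\omega_j$ with $j\notin I$. This determines $B_m$, while the bits $\omega_j$ with $j\in I$ remain independent and fair.

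Draw a fresh pair $(J,g)$. For a fixed real number $t$, the event $t\in S(\omega,J)$ has conditional probability $0$. This is clear if $t$ is not a value of $\tau$. If $t=\tau(\omega')$, the event requires that $j\notin J$ or $\omega_j=\omega'_j$ for each $j\in I$. These are infinitely many independent events of probability $\frac34$.

Let $i$ be deficient for $B_m$. For almost every $g$, the polynomial $h$ of Proposition 4 exists and has finitely many zeros. By Fubini's theorem, the measurable event
$$A^+(S(\omega,J))\subset B_m\quad\text{and}\quad A^-(i,g)\cap B_m=\emptyset\tag{9}$$
therefore has conditional probability $0$.

Next condition on $\omega$ and $B_m$. Let $u^+$ and $u_i^-$ be the conditional probabilities of the first and the second relation in (9). Since $J$ and $g$ are independent, we have shown that almost surely $u^+u_i^-=0$ for every deficient $i$. Moreover
$$\operatorname{err}_{D_\omega}(B_m)=\frac12(1-u^+)+\frac1{2w}\sum_{i=1}^w(1-u_i^-).$$
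If $u^+=0$, this is at least $\frac12$. Otherwise $u_i^-=0$ for at least $w(1-K/N)$ indices, and the error is at least $\frac12(1-K/N)$.

Thus the asserted inequality holds almost surely for each $m$, and hence for all $m$ at once. By Fubini's theorem we may take $D=D_\omega$ for almost any fixed $\omega$. □

For $k=2$ only one copy of the cones is needed, which gives a better constant.

**Corollary 1** *Let $n\ge2$ and $K\le(n+1)/3$. For every rule of size $K$ returning classifiers of type (a), there is a $2$-realizable distribution with equiprobable labels on which the error is almost surely at least $\frac12$ for all $m$. In particular, for $n\ge5$ no rule returning $2$-polyhedra is consistent for $2$-polyhedra.*

*Proof* Take $d=\lfloor(n-2)/3\rfloor$, so that $K\le d+1$, and write $\mathbb R^n=E\times\mathbb R^{n-3d-2}$. Let $w=1$, let $\pi_1$ be the projection onto $E$, and let $a_1=0$. Whether $(\xi,0)\in B$ is determined by $K$ linear functions of $\xi$. Hence the conclusion of Proposition 4 holds for $i=1$ and every output $B$. The proof of Theorem 4 then gives $u^+u_1^-=0$ almost surely. □

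Combining Theorems 3 and 4, we obtain the main result.

**Corollary 2** *For $n\ge4$ and $k\ge2$,*
$$\frac{nk}{27}\le\Big\lfloor\frac k2\Big\rfloor\Big\lfloor\frac{n+2}6\Big\rfloor\le\kappa(n,k)\le(n+1)k.$$
*The same bounds hold if rules are required to return convex polyhedra.*

*Proof* The first inequality follows from $\lfloor k/2\rfloor\ge k/3$ and $\lfloor(n+2)/6\rfloor\ge n/9$. The second follows from Theorem 4. For the third, at sample size $m$ use the rule of Theorem 3 with $K=(n+1)k$ and $\varepsilon=\varepsilon_m$. Here $\varepsilon_m\to0$ so slowly that (7) holds with $\delta=1/m$ for all large $m$. This rule returns convex polyhedra and is consistent. □

## 7 Discussion

Table 1 compares our results with earlier ones. "Learnable" means that a sample size independent of the distribution suffices for any prescribed accuracy and confidence.

**Table 1** Learning from labelled sets

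| No. | Ref. | Observed sets | Target | Output | Result |
|---|---|---|---|---|---|
| 1 | [2] | Points | $k$-polyhedron | $k$-polyhedron | Learnable |
| 2 | [14] | Perturbation sets | A specially constructed class | Member of the class | Not learnable |
| 3 | [14] | Arbitrary | $k$-polyhedron | Majority vote with $O(nk\log 2k)$ hyperplanes | Learnable |
| 4 | Theorem 3 | Open convex | $k$-polyhedron | $(n+1)k$-polyhedron | Learnable |
| 5 | Theorem 4 | Bounded open convex | $k$-polyhedron, $n\ge4$, $k\ge2$ | Any classifier of size less than $N$ | No consistent rule |

Compared with No. 3, No. 4 makes the classifier convex and removes the logarithm. No. 5 shows that the resulting order cannot be improved, even by the nonconvex classifiers of Definition 2. It also differs from No. 2 in that one distribution defeats the rule at all sample sizes. A factor equal to the dimension also occurs in the law of robustness of Bubeck and Sellke [4], which concerns Lipschitz interpolation of noisy labels. The labels in Theorem 4 contain no noise.

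*Remark 1* The failure of consistency is caused by nonpolyhedral knowledge. Suppose that $D$ is $k$-realizable and that almost every observed set is a finite intersection of open halfspaces. For items defined by at most $j$ halfspaces, the relation "respects" is semialgebraic. The error sets of $k$-polyhedra on these items therefore have finite VC dimension [10]. By [2], the error of $P(\Phi(z_1,\dots,z_m))$ on these items tends to $0$ in probability. The probability of the other items tends to $0$ as $j\to\infty$. So $k$ facets suffice for consistency with polyhedral knowledge, whereas the convex and quasiconvex knowledge of [12, 18] requires order $nk$.

The distributions of Theorem 4 have no margin, since the observed sets touch the boundary of the target. The ratio between the bounds $(n+1)k$ and $N$ tends to $12$ as $n,k\to\infty$, and we have not determined $\kappa(n,k)$ exactly.
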